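# Improving the Restricted Isometry Property by Deleting Columns

Claude

*Autonomous unpublished manuscript*

**Abstract**

A matrix with $n$ columns and isometry constant $\delta_{2s}\le\delta<1$ determines every $s$-sparse vector, but $\ell_1$ minimization may fail to find it. We ask how many columns must be given up to repair this, and show that $s(n/s)^{c(1-\delta)}$ of them can always be kept. Moreover, if $n/s$ is large and $n\ge s\log^2s$, some $s(n/s)^{c\varepsilon^2(1-\delta)}$ columns have isometry constant at most $\varepsilon$ after one direction is projected out and the matrix is rescaled. For $\delta\ge1/2$, this last exponent is optimal up to the absolute constant $c$.

## 1. Introduction

Let $\Phi$ be a real $m\times n$ matrix. Given data $y=\Phi x+z$ with $\|z\|_{\ell_2}\le\eta$, one usually estimates $x$ by a solution $x^\star$ of

$$\min_{\tilde x}\|\tilde x\|_{\ell_1}\qquad\text{subject to}\qquad\|y-\Phi\tilde x\|_{\ell_2}\le\eta.\tag{1}$$

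**Definition 1.1** *The isometry constant $\delta_r(\Phi)$ is the least $\delta\ge0$ for which $\big|\|\Phi x\|_{\ell_2}^2-\|x\|_{\ell_2}^2\big|\le\delta\|x\|_{\ell_2}^2$ whenever $x$ is $r$-sparse, that is, has at most $r$ nonzero entries.*

Candès [5] contrasted two conditions. If $\delta_{2s}<1$, an $s$-sparse $x$ is determined by $\Phi x$. If $\delta_{2s}<\sqrt2-1$, the program (1) finds it. Cai and Zhang [4] relaxed the second condition to $\delta_{2s}<1/\sqrt2$, and examples of Davies and Gribonval [7] show that this is the limit. We ask whether the gap between the two conditions can be crossed by deleting columns: *does every matrix that obeys the first condition contain a large submatrix that obeys the second?*

One obstruction is immediate. If $\Phi^{\mathsf T}\Phi=\mathrm{Id}+\frac{\delta}{2s}\mathbf 1\mathbf 1^{\mathsf T}$, every submatrix with at least $2s$ columns has $\delta_{2s}=\delta$, because the columns share a common component. Our main result says that removing one such component is always enough. Below, $\Phi_J$ is the submatrix with columns in $J$, and $c,c_1,C$ are positive absolute constants.

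**Theorem 1.1 (Almost isometric submatrices)** *Assume that $\delta_{2s}(\Phi)\le\delta<1$ and $n\ge s\log^2s$. Let $0<\varepsilon\le1$, and let the integers $2s\le r\le N$ obey*

$$r\log(eN/r)\le c\,\varepsilon^2(1-\delta)\,s\log(n/s).\tag{2}$$

*Then there are a set $J$ of $N$ columns, a scalar $\lambda>0$, and an orthogonal projection $P$ with kernel of dimension at most one, such that*

$$\delta_r(\lambda P\Phi_J)\le\varepsilon.\tag{3}$$

Up to constants, (2) is the condition under which a Gaussian matrix with $(1-\delta)s\log(n/s)$ rows and $N$ columns has $\delta_r\le\varepsilon$. Thus every restricted isometry allows the Gaussian trade-off between order, accuracy and number of columns. The two extreme cases are as follows, each valid once the number of columns named is at least $2s$:

- *for $r=2s$, one can keep $s(n/s)^{c_1\varepsilon^2(1-\delta)}$ columns;*
- *for $r=N$, one finds $\lfloor c\,\varepsilon^2(1-\delta)s\log(n/s)\rfloor$ columns that $\lambda P$ makes almost orthonormal.*

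Recovery requires neither the projection nor the assumption $n\ge s\log^2s$. We write $x_s$ for a best $s$-term approximation of $x$.

**Theorem 1.2 (Recovery)** *Assume that $n\ge2s$ and $\delta_{2s}(\Phi)\le\delta<1$. There is a set $J$ with $|J|\ge s(n/s)^{c_1(1-\delta)}$ such that, for every $x\in\mathbb R^J$, every solution of (1) with $\Phi_J$ in place of $\Phi$ obeys*

$$\|x^\star-x\|_{\ell_2}\le5s^{-1/2}\|x-x_s\|_{\ell_1}+24(1-\delta)^{-1/2}\eta.\tag{4}$$

*If $\eta=0$, then also $\|x^\star-x\|_{\ell_1}\le4\|x-x_s\|_{\ell_1}$.*

Condition (2) has the right form in all its parameters, and the polynomial loss in Theorem 1.2 cannot be avoided.

**Theorem 1.3 (Sharpness)** *(a) Let $1/2\le\delta<1$ and $C/(1-\delta)\le\log(n/s)\le s$. Some matrix with $n$ columns and $\delta_{2s}\le\delta$ has the following property. If the conclusion of Theorem 1.1 holds with $\varepsilon\le1/2$, $2s\le r\le N$ and $N\ge Cs\log(n/s)$, then*

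$$r\log(eN/r)\le C\varepsilon^2(1-\delta)\,s\log(n/s).$$

*For $\delta=1/2$, such a matrix exists even if $\lambda P$ may be replaced by an arbitrary matrix.*

*(b) For every $\gamma>0$ there is $\delta<1$ such that, whenever $s\ge2$ and $n/s$ is large enough, some matrix with $n$ columns and $\delta_{2s}\le\delta$ has no set of more than $s(n/s)^\gamma$ columns on which (1), with $\eta=0$, recovers all $s$-sparse vectors.*

The closest earlier result is the restricted invertibility theorem of Bourgain and Tzafriri [3]. Its two-sided form [11, Corollary 1.2] selects $\varepsilon^2\|\Phi\|_F^2/(9\|\Phi\|^2)$ columns that are almost orthonormal once normalized. Under our hypothesis this guarantees order $\varepsilon^2(1-\delta)s$ columns, so the case $r=N$ gains a factor $\log(n/s)$. Partitions into sets with small isometry constants were studied in [6, Section 8], and also follow from the solution of the Kadison–Singer problem [9]. These results depend on the full operator norm of $\Phi$ and do not guarantee sets of more than $m$ columns. For Theorem 1.2, the best earlier bound we know is of order $s\log(n/s)$ for fixed $\delta$. It comes from choosing linearly independent columns and using the lower bound on the number of measurements [8].

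We do not know whether $n\ge s\log^2s$ is needed in Theorem 1.1, or whether the exponent in Theorem 1.2 has the best order as $\delta\to1$. We do not claim that $J$ can be found efficiently.

## 2. Proofs

We first pass to a large set of columns whose marginals are subgaussian, apart from a few exceptional values. We then sample from that set and delete a few more columns.

Write $\|\cdot\|$ for the Euclidean norm. Constants denoted by $C$ do not depend on $c$, which is chosen last. Lemmas 2.1–2.3 assume the hypotheses of Theorem 1.1 except $n\ge s\log^2s$. Put $k=2s$ and $a=(1-\delta)/2$, and divide $\Phi$ by $\sqrt{1+\delta}$, so that

$$a\|x\|^2\le\|\Phi x\|^2\le\|x\|^2\qquad\text{for all $k$-sparse }x.\tag{5}$$

Denote the columns by $\varphi_j$, and set

$$M=\frac nk,\qquad L=\log M,\qquad A=\frac{kL}{16},\qquad\beta^2=\frac{r\log(eN/r)}{kL}.$$

Condition (2) forces $\log(n/s)\ge2/c$. We may therefore assume that $M$ exceeds any given absolute constant and that $\log(n/s)\le2L$. Since $r\ge k$, we then have

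$$\frac1L\le\frac{\log(eN/r)}L\le\beta^2\le2c\,\varepsilon^2a,\qquad r\le kL,\qquad N\le rM^{\beta^2}\le kM^{1/16}.\tag{6}$$

Andoni and Razenshteyn [2] made point sets look random by passing to dense clusters and recentering them. The next lemma applies this idea to averages of $k$ columns, through a single maximization.

**Lemma 2.1** *There are a set $I$ with $|I|\ge kM^{7/8}/2$, an orthogonal projection $P$ with kernel of dimension at most one, and a number $\rho\ge\sqrt{a/2}$, such that $\Psi=P\Phi$ and its columns $\psi_j$ have the following properties.*

*(i) If $x,x'$ are $s$-sparse unit vectors with disjoint supports, then $\|\Psi x\|^2+\|\Psi x'\|^2\ge a$.*

*(ii) For $j\in I$, $\ \rho^2-C/L\le\|\psi_j\|^2\le\rho^2$.*

*(iii) For every unit vector $u$ and every $z>0$,*

$$\#\{j\in I:|\langle\psi_j,u\rangle|>z\}\le\max\big(2k,\ 11|I|e^{-Az^2}\big).$$

*Proof.* By the pigeonhole principle, there is a set $I_0$ of at least $n/(2L)$ indices on which $\|\varphi_j\|^2$ varies by at most $1/L$. Let $w_T=|T|^{-1}\sum_{j\in T}\varphi_j$. Among all $T\subset I_0$ with $|T|\ge k$, let $U$ maximize

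$$F(T)=A\|w_T\|^2+\log|T|,$$

and put $w=w_U$. Averaging (5) over the $k$-element subsets of $U$ gives $\|w\|^2\le1/k$. Hence $F(U)\ge F(I_0)$ implies

$$|U|\ge|I_0|M^{-1/16}\ge kM^{7/8}.$$

For $j\in U$, the set $U\setminus\{j\}$ is admissible and has mean $w-(\varphi_j-w)/(|U|-1)$. Comparing it with $U$, and using $\log\frac{|U|}{|U|-1}\le\frac1{|U|-1}$, we obtain

$$1+2A\langle w,\varphi_j-w\rangle\ge0.\tag{7}$$

For $T\subset U$ with $|T|\ge k$, maximality and (7) now give

$$A\|w_T-w\|^2=A\|w_T\|^2-A\|w\|^2-2A\langle w,w_T-w\rangle\le\log(e|U|/|T|).$$

Let $\|u\|\le1$. Apply this to each of the two sets $\{j\in U:\pm\langle\varphi_j-w,u\rangle>z\}$ that has at least $k$ elements. The result is

$$\#\{j\in U:|\langle\varphi_j-w,u\rangle|>z\}\le2\max\big(k,\ |U|e^{1-Az^2}\big).\tag{8}$$

Let $P$ project onto $w^\perp$. Since $\langle\psi_j,u\rangle=\langle\varphi_j-w,Pu\rangle$, property (iii) holds for every $I\subset U$ with $|I|\ge|U|/2$.

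For (i), choose $b^2+b'^2=1$ so that $\Phi(bx+b'x')\perp w$. Then

$$a\le\|\Psi(bx+b'x')\|^2\le\|\Psi x\|^2+\|\Psi x'\|^2.$$

It remains to choose $I$. If $w=0$, take $I=U$. Otherwise, with $\hat w=w/\|w\|$,

$$\|\psi_j\|^2=\|\varphi_j\|^2-\|w\|^2-2\langle w,\varphi_j-w\rangle-\langle\hat w,\varphi_j-w\rangle^2.$$

The nonnegative numbers in (7) have mean one over $U$, so at most a quarter of them exceed $4$. By (8), at most a quarter of the $j\in U$ have $\langle\hat w,\varphi_j-w\rangle^2>4/A$. Let $I$ consist of the remaining indices.

In both cases, $\|\psi_j\|^2$ varies by at most $1/L+8/A\le C/L$ on $I$. Take $\rho=\max_{j\in I}\|\psi_j\|$. Applying (i) to two coordinate vectors gives $\rho^2\ge a/2$. □

Write $V_S=\operatorname{span}\{\psi_i:i\in S\}$. For integers $d\ge0$, put

$$\omega_d=C_0\big(\beta\,2^{-d/4}+M^{-1/3}\big),$$

where $C_0$ is a sufficiently large absolute constant.

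**Lemma 2.2** *There is $J_0\subset I$ with $|J_0|\ge6N$ such that the following holds for every $\theta=2^{-d}$, $d\ge0$. If $S,T\subset J_0$ are disjoint, $|S|\le2\theta^2r$ and $|T|\le2\theta r$, then*

$$\sum_{j\in T}|\langle\psi_j,u\rangle|\le\omega_d\sqrt{\theta r}\,\|u\|\qquad\text{for all }u\in V_S.$$

*Proof.* Put each $j\in I$ in $J_0$ independently with probability $p=12N/|I|$. By (6), $p\le M^{-3/4}$. By Chebyshev's inequality, $|J_0|\ge6N$ with probability at least $5/6$.

Fix $\theta$, and set

$$h=2\theta^2r,\qquad t=2\theta r,\qquad v=2h\log(60eN/h).$$

We may assume $h\ge1$, which leaves at most $N$ values of $\theta$. We will twice use the inequality $\sum_{0\le i\le b}\mu^i/i!\le(e\mu/b)^b$, valid for $0<b\le\mu$.

Fix $S\subset I$ and a unit vector $u\in V_S$. Put $z_j=|\langle\psi_j,u\rangle|$, and let $H$ index the $2k$ largest $z_j$ with $j\in I$. We bound $\sum_Tz_j$ simultaneously for all $T\subset J_0\setminus S$ with $|T|\le t$.

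*Indices outside $H$.* By Lemma 2.1(iii), at most $11|I|e^{-Az^2}$ indices of $I\setminus H$ have $z_j>z$. Integration gives $\sum_{I\setminus H}e^{Az_j^2/2}\le12|I|$. Consequently,

$$\mathbb E\sum_{\substack{T\subset J_0\setminus(S\cup H)\\|T|\le t}}\exp\Big(\frac A2\sum_{j\in T}z_j^2\Big)\le\sum_{0\le i\le t}\frac{(144N)^i}{i!}\le\Big(\frac{144eN}t\Big)^t.$$

By the Markov and Cauchy–Schwarz inequalities, except with probability $e^{-v}$, all our sets $T$ obey

$$\sum_{T\setminus H}z_j\le C\sqrt t\,\Big(\frac{t\log(144eN/t)+v}{kL}\Big)^{1/2}.\tag{9}$$

*Indices in $H$.* Splitting $H$ into two sets of size $k$ and using (5), we get $\sum_Hz_j^2\le2$. Set $\tau=M^{-1/3}t^{-1/2}$ and $\tau'=\sqrt{L/v}$. The terms with $z_j\le\tau$ contribute at most $M^{-1/3}\sqrt t$. Those with $z_j>\tau'$ contribute at most $2/\tau'$.

Let $H'=\{j\in H\setminus S:\tau<z_j\le\tau'\}$, so that $\sum_{H'}z_j\le2/\tau$. With $\nu=L/(12\tau')$, we have $e^{\nu z_j}-1\le\nu z_jM^{1/12}$ on $H'$. Thus

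$$\mathbb E\exp\Big(\nu\sum_{H'\cap J_0}z_j\Big)\le\exp\big(2\nu pM^{1/12}/\tau\big)\le\exp\big(2\nu M^{-1/3}\sqrt t\big).$$

Since $v/\nu=12\sqrt{v/L}$, except with probability $e^{-v}$ all our sets $T$ obey

$$\sum_{T\cap H}z_j\le3M^{-1/3}\sqrt t+14\sqrt{v/L}.\tag{10}$$

*Combining the bounds.* We have

$$t\log(144eN/t)\le C\theta\log(e/\theta)\,r\log(eN/r),\qquad v\le C\theta^2\log(e/\theta)\,r\log(eN/r).$$

By (6) and $\theta\log(e/\theta)\le C\sqrt\theta$, the right sides of (9) and (10) add up to at most $\frac12\omega_d\sqrt{\theta r}$.

For each $S\subset I$ with $|S|\le h$, fix a $1/2$-net of the unit sphere of $V_S$ with at most $5^{|S|}$ points. The events (9) and (10) depend only on $J_0\setminus S$. The probability that one of them fails at a net point of some $S\subset J_0$ is therefore at most

$$2e^{-v}\sum_{|S|\le h}(5p)^{|S|}\le2e^{-v}(60eN/h)^h=2(60eN/h)^{-h}\le\frac1{30eN}.$$

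We can thus take a union bound over $\theta$. Finally, $u\mapsto\sum_T|\langle\psi_j,u\rangle|$ is a seminorm, so passing from the net to the sphere costs a factor of two. □

The sample may still contain small groups of strongly correlated columns. Many disjoint groups of this kind would combine into one large group, which Lemma 2.2 forbids. This exhaustion argument is in the spirit of [3].

**Lemma 2.3** *There is $J_1\subset J_0$ with $|J_1|\ge2N$ such that the following holds for every $\theta=2^{-d}$, $d\ge0$, and every $0<t\le\theta r$. If $S,T\subset J_1$ are disjoint, $|S|\le\theta t$ and $|T|\le t$, then*

$$\sum_{j\in T}|\langle\psi_j,u\rangle|\le\omega_d\sqrt t\,\|u\|\qquad\text{for all }u\in V_S.\tag{11}$$

*Proof.* Fix $\theta$. Successively choose violations $(S_i,T_i,t_i,u_i)$ of (11) in $J_0$, with $\|u_i\|=1$ and with the sets $S_i\cup T_i$ pairwise disjoint. Stop when $t_*=\sum t_i$ reaches $\theta r$ or when no further choice is possible.

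Suppose that $t_*\ge\theta r$. The stopping rule gives $t_*\le2\theta r$, so Lemma 2.2 applies to $S=\bigcup S_i$ and $T=\bigcup T_i$. Take $u=\sum_i\pm\sqrt{t_i}\,u_i$ with independent uniform signs. Then $\mathbb E\|u\|\le\sqrt{t_*}$, and Jensen's inequality gives $\mathbb E|\langle\psi_j,u\rangle|\ge\sqrt{t_i}\,|\langle\psi_j,u_i\rangle|$ for $j\in T_i$. Hence

$$\omega_dt_*<\mathbb E\sum_{j\in T}|\langle\psi_j,u\rangle|\le\omega_d\sqrt{\theta r\,t_*},$$

which contradicts $t_*\ge\theta r$.

The chosen sets therefore contain at most $2\theta r$ indices and meet every violation for this $\theta$. Deleting them for all $\theta$ removes at most $4r\le4N$ indices. □

*Proof of Theorem 1.1.* We sum (11) over dyadic blocks, a device used for random matrices in [1]. Let $\Lambda$ be the maximum of $\|\Psi x\|$ over $r$-sparse unit vectors supported on $J_1$, and fix any such vector $x$.

Order its support by decreasing magnitude and split it into consecutive blocks $B_0,B_1,\dots$ of sizes $1,2,4,\dots$, the last possibly incomplete. Every block $B_q$ has $2^q\le r$. Let $x_B$ denote the restriction of $x$ to $B$, and put

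$$u_q=\Psi x_{B_q},\qquad\alpha_q=2^{q/2}\|x_{B_q}\|_{\ell_\infty}.$$

Then $\|x_{B_q}\|\le\alpha_q$. Also $\alpha_q^2\le2\|x_{B_{q-1}}\|^2$ for $q\ge1$, so $\sum\alpha_q^2\le3$.

Consider first the terms within one block. If $S$ is a uniformly random subset of $B_q$, then (11) with $d=0$ and $t=2^q$ gives

$$\Big|\|u_q\|^2-\sum_{j\in B_q}x_j^2\|\psi_j\|^2\Big|=4\,\big|\mathbb E\langle\Psi x_S,\Psi x_{B_q\setminus S}\rangle\big|\le4\omega_0\Lambda\alpha_q^2.$$

For the terms between blocks, set $D=\lceil2L\rceil$ and $d_q=\min(D,\lfloor\log_2r\rfloor-q)$. For $1\le d\le\min(d_q,q)$, we may apply (11) with $t=2^q$, $T=B_q$ and $S=B_{q-d}$. This gives

$$|\langle u_q,u_{q-d}\rangle|\le\omega_d\Lambda\alpha_q\alpha_{q-d}.$$

The blocks with index less than $q-d_q$ contain fewer than $2^{q-d_q}$ elements altogether. One more application of (11), with $d=d_q$, gives

$$\Big|\Big\langle u_q,\sum_{q'<q-d_q}u_{q'}\Big\rangle\Big|\le\omega_{d_q}\Lambda\alpha_q.$$

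Each value $d<D$ occurs at most once among the $d_q$, and $\omega_D\le2C_0M^{-1/3}$. Summing over $q$ with the Cauchy–Schwarz inequality, we find

$$\Big|\|\Psi x\|^2-\sum_jx_j^2\|\psi_j\|^2\Big|\le C\Lambda\Big(\sum_{d\le D}\omega_d+\omega_D\sqrt{\log2r}\Big)\le C\Lambda\Big(\beta+\frac{L+\sqrt{\log2r}}{M^{1/3}}\Big).$$

Here, and only here, we use $n\ge s\log^2s$. Together with $r\le kL$, it gives $\sqrt{\log2r}\le CM^{1/4}$. Since $\beta\ge L^{-1/2}$, the right side above is at most $C\Lambda\beta$.

Maximizing over $x$ yields $\Lambda^2\le\rho^2+C\Lambda\beta$, so $\Lambda\le\rho+C\beta$. By Lemma 2.1(ii) and (6),

$$\big|\|\Psi x\|^2-\rho^2\big|\le C(\beta\rho+\beta^2).$$

Since $\beta^2\le4c\,\varepsilon^2\rho^2$, this is at most $\varepsilon\rho^2$ when $c$ is small. Any $N$ elements of $J_1$ may serve as $J$. In the original normalization, $\lambda=(\rho\sqrt{1+\delta})^{-1}$. □

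*Proof of Theorem 1.2.* Put $c_1=c/6$ and $Q=(n/s)^{c_1(1-\delta)}$. If $Q\le2$, take any $2s$ columns. Then $x^\star-x$ is $2s$-sparse, and $\|x^\star-x\|\le2\eta/\sqrt{1-\delta}$.

If $Q>2$, take $r=2s$, $N=\lceil sQ\rceil$ and $\varepsilon=1$. Then $\log(eN/r)\le3\log Q$, so (2) holds and the three lemmas apply. If some $s$-sparse unit vector $f$ supported on $J_1$ has $\|\Psi f\|^2<a/2$, delete its support. By Lemma 2.1(i), no such vector is supported on the remaining set $J$, and $|J|\ge N$.

We finish along the lines of [5]. Let $h=x^\star-x$, and split $J$ into blocks $T_0,T_1,\dots$ of size $s$ in decreasing order of $|h_j|$. Apply (11) with $d=0$, $t=s$ and $u=\Psi h_{T_0}$. Since $\|\Psi h\|\le\|\Phi h\|\le2\eta$,

$$\|u\|^2=\langle u,\Psi h\rangle-\sum_{i\ge1}\langle u,\Psi h_{T_i}\rangle\le\|u\|\Big(2\eta+\omega_0\sqrt s\sum_{i\ge1}\|h_{T_i}\|_{\ell_\infty}\Big).$$

The last sum is at most $\|h\|_{\ell_1}/s$. Also $\|u\|\ge\sqrt{a/2}\,\|h_{T_0}\|$, and $\omega_0\le C\beta\le\frac14\sqrt{a/2}$ when $c$ is small. With $\eta'=4\eta/\sqrt{1-\delta}$, we obtain

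$$\|h_{T_0}\|\le\eta'+\tfrac14s^{-1/2}\|h\|_{\ell_1}.\tag{12}$$

The inequality $\|x+h\|_{\ell_1}\le\|x\|_{\ell_1}$ implies $\|h\|_{\ell_1}\le2\sqrt s\,\|h_{T_0}\|+2\|x-x_s\|_{\ell_1}$. Inserting (12) gives

$$\|h\|_{\ell_1}\le4\|x-x_s\|_{\ell_1}+4\sqrt s\,\eta'.$$

Finally, $\|h\|\le\|h_{T_0}\|+s^{-1/2}\|h\|_{\ell_1}\le5s^{-1/2}\|x-x_s\|_{\ell_1}+6\eta'$, which is (4). □

We turn to sharpness, and drop the normalization (5) and the notation attached to it.

**Lemma 2.4** *Suppose that $\Psi$ has columns $\psi_1,\dots,\psi_N$, that $\delta_r(\Psi)\le\varepsilon$ with $2\le r\le N$, and that $\sum_{i\ne j}\langle\psi_i,\psi_j\rangle^2\ge N^2/D$. Then*

$$r\min\big(r,\log(eN/r)\big)\le C\varepsilon^2D.$$

*Proof.* Let $h=\lfloor r/2\rfloor$. By averaging, there is a set $S$ of size $h$ such that the vectors $b_j=\Psi_S^{\mathsf T}\psi_j$, $j\notin S$, have mean squared norm $\sigma^2\ge h/D$.

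If $T$ is disjoint from $S$ and $|T|\le h$, then $\|\Psi_T^{\mathsf T}\Psi_S\|\le\varepsilon$ by [5, Lemma 2.1]. So for a unit vector $v\in\mathbb R^h$, any $h$ of the numbers $\langle b_j,v\rangle^2$ add up to at most $\varepsilon^2$. Fewer than $h$ of them can exceed $\varepsilon^2/h$, and hence

$$\sum_{j\notin S}\big(\langle b_j,v\rangle^2-\varepsilon^2/h\big)_+\le\varepsilon^2.$$

Take $v$ uniform on the sphere. The expectation of each term is a convex function of $\|b_j\|^2$. With $\zeta=2\varepsilon^2/\sigma^2$, Jensen's inequality gives

$$\mathbb E\,(hv_1^2-\zeta/2)_+\le\frac\zeta2\cdot\frac h{N-h}.$$

Since $\mathbb E\,hv_1^2=1$, this implies $\zeta\ge1$. It also implies $\mathbb P(hv_1^2\ge\zeta)\le r/N$.

Write $v=g/\|g\|$ with $g$ standard Gaussian. If $\zeta\le h/2$, then

$$\mathbb P(hv_1^2\ge\zeta)\ge\mathbb P(g_1^2\ge4\zeta)\,\mathbb P\Big(\sum_{i\ge2}g_i^2\le2h\Big)\ge C^{-1}e^{-4\zeta},$$

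and so $\log(eN/r)\le C\zeta$. Otherwise $r\le6\zeta$. The lemma follows from $\zeta\le2\varepsilon^2D/h$. □

*Proof of Theorem 1.3.* We use two standard facts [8, 10]. An $m\times k$ matrix of independent signs or standard Gaussians has norm at most $C(\sqrt m+\sqrt k+t)$, except with probability $2e^{-t^2}$. For $n\ge4s$, there are matrices with $n$ columns, at most $Cs\log(n/s)$ rows and $\delta_{2s}\le1/2$.

(a) The assumptions imply $\log(eN/r)\le r$. It is therefore enough to verify the hypothesis of Lemma 2.4 with $D$ of order $(1-\delta)s\log(n/s)$.

Let $m_0=\lceil(1-\delta)s\log(n/s)\rceil$. The first fact and a union bound give an $m_0\times n$ matrix $\Gamma$ with unit columns such that $\|\Gamma_T\|^2\le K/(1-\delta)$ whenever $|T|\le2s$, where $K\ge1$ is an absolute constant. Choose $\Phi$ with

$$\Phi^{\mathsf T}\Phi=(1-\delta)\big(\mathrm{Id}+K^{-1}\Gamma^{\mathsf T}\Gamma\big).$$

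On $2s$-sparse unit vectors this quadratic form lies between $1-\delta$ and $2-\delta\le1+\delta$. Hence $\delta_{2s}(\Phi)\le\delta$.

The Gram matrix of $\lambda P\Phi_J$ has the form $\mu K\,\mathrm{Id}+G$, where $\mu>0$ and $G=\mu\Gamma_J^{\mathsf T}\Gamma_J-\xi\xi^{\mathsf T}$ for some vector $\xi$. Its diagonal entries are at least $1/2$. It follows that $\mu(K+1)\ge1/2$ and $|G_{jj}|\le K\mu$.

The matrix $\Gamma_J^{\mathsf T}\Gamma_J$ has trace $N$ and rank at most $m_0$. Its largest eigenvalue is at most $\lceil N/2s\rceil K/(1-\delta)\le N/2$, because $(1-\delta)s\ge C$. Its other eigenvalues thus add up to at least $N/2$, and the Eckart–Young theorem gives $\|G\|_F^2\ge\mu^2N^2/(4m_0)$. Since $N\ge8K^2m_0$,

$$\sum_{i\ne j}G_{ij}^2\ge\mu^2\Big(\frac{N^2}{4m_0}-K^2N\Big)\ge\frac{N^2}{32(K+1)^2m_0},$$

as required.

For $\delta=1/2$ and an arbitrary matrix $B$ in place of $\lambda P$, take $\Phi$ from the second fact, with $m$ rows. The Gram matrix of $B\Phi_J$ has rank at most $m$ and diagonal entries in $[1/2,3/2]$. Its squared off-diagonal entries add up to at least $N^2/(4m)-9N/4\ge N^2/(8m)$, and Lemma 2.4 applies again.

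(b) Let $m=\lfloor\gamma s\log(n/s)/14\rfloor$, and let $W$ be $m\times n$ with independent centered Gaussian entries of variance $1/m$. For large $n/s$, we have $m\ge4s$ and $\binom n{2s}\le e^{K_1m}$, where $K_1$ depends only on $\gamma$. With probability at least $3/4$, all submatrices with $2s$ columns have norm at most some $K_2=K_2(\gamma)\ge1$.

For a fixed unit vector $x$ and $0<\tau<1$, we have $\mathbb P(\|Wx\|\le\tau)\le(2\tau)^m$. Choosing a $\tau/(2K_2)$-net of the unit sphere on each support of size $2s$ takes at most $e^{K_1m}(6K_2/\tau)^{m/2}$ points in all. For small $\tau=\tau(\gamma)$, a union bound therefore gives a realization with $\tau/2\le\|Wx\|\le K_2$ for all $2s$-sparse unit vectors. Then $\Phi=W/K_2$ has $\delta_{2s}\le1-\tau^2/(4K_2^2)$.

By [8, Theorem 10.11], if $\ell_1$ minimization recovers every $2s'$-sparse vector in $\mathbb R^N$ from $m$ measurements, then $m\ge s'\log(N/4s')/\log9$. Apply this to $\Phi_J$ with $s'=\lfloor s/2\rfloor$. It gives $|J|\le2s(n/s)^{\gamma/2}$, which is at most $s(n/s)^\gamma$ when $n/s$ is large. □
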